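# An Explicit Near-optimal Control Lyapunov-barrier Function for Convex Constraints of Relative Degree 2 and its Application to Safe Feedback Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns safe stabilization of fully actuated second-order systems with unbounded input, whose position must stay in an open convex set. The running cost is the sum of a convex position cost, a multiple of the squared speed, and the squared acceleration. We give a formula built from integrals of Moreau envelopes of the position cost. It satisfies the Hamilton-Jacobi-Bellman inequality and exceeds the optimal cost by a factor of at most $3$, or $64/27$ when speed is not penalized. These factors are the same for every dimension, safe set, position cost and safe state. If the position cost is positive definite and contains a reciprocal barrier of any positive weight, the formula is a control Lyapunov-barrier function on the whole safe set, and its gradient feedback is near-optimal with the same factors. Among formulas that use only the envelope values along the unforced motion, $64/27$ is best possible, and no finite factor is possible for relative degree $3$ or more. As an application, we obtain an add-on controller for safe feedback linearization under any number of linear position constraints.

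## I. Introduction

A safety-critical controller must bring the state to its target while avoiding an unsafe set. Control barrier functions [1] certify the avoidance. A *control Lyapunov-barrier function* (CLBF) [2] certifies both objectives with one inequality.

Position constraints on mechanical systems have relative degree $2$, which makes a CLBF hard to find. Pyon and Park [3] obtained a weak CLBF on a compact region by multiplying a quadratic control Lyapunov function by a sigmoid factor. Decoupling then allowed them to treat up to $n$ linearly independent half-space constraints in dimension $n$. Their work leaves three questions:

- Can arbitrarily many constraints be handled by one formula?
- How much does the resulting controller cost, compared with the best safe input?
- Does the construction extend to higher relative degree?

In this paper we build the CLBF from the cost itself. Theorem 1 gives one formula for all convex safe sets and all convex position costs that are minimized at the target. It is a supersolution of the Hamilton-Jacobi-Bellman (HJB) equation, and it lies within a universal factor of the optimal cost. Its evaluation involves only independent static minimizations in $\mathbb R^n$. Theorem 2 shows that the factor $64/27$ is optimal for formulas using the same information, and that such formulas admit no finite factor beyond relative degree $2$. Input bounds and nonconvex safe sets are not treated.

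We now compare this with earlier work. CLBFs and safe invariant sets have been obtained from pairs of certificates [4], from polyhedral descriptions [5], and from converse theorems [6], [7]. Those results do not compare the closed loop with the optimal safe input. Optimality has been obtained within a class of safe linear gains [8], and for a cost determined by the design [9]. Explicit predictive control [10] solves polyhedral linear-quadratic problems, but may need exponentially many regions, while the suboptimality bounds of [11] involve problem-dependent constants. Backup barrier functions [12] also examine a predicted motion, but for invariance only. The minimum energy for a single wall is known [13]–[15], and our formula reproduces it. We are not aware of an earlier explicit CLBF with a suboptimality factor independent of the constraints and the dimension.

Comparing a trajectory cost with an integral of static minimizations is an idea from interpolation theory [16], [17]. A bound of this kind for first-order value functions appears in [18]. The easier half of our comparison is that classical argument, based on Hardy's inequality. The new step is that, with suitable weights, the integral satisfies the HJB inequality and hence generates a feedback.

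*Notations.* We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\|\cdot\|_2$ for the $L^2$ norm, and $t_+=\max\{t,0\}$. The closure of $\mathcal S$ is $\mathrm{cl}(\mathcal S)$. The indicator of a set is $0$ on it and $+\infty$ elsewhere. The Moreau envelopes of $\ell$ are the functions $y\mapsto\min_p\{\ell(p)+|y-p|^2/(2\lambda)\}$, $\lambda>0$.

## II. Main Result: Envelope-based CLBF Design for Relative Degree 2

### A. Problem Formulation

Consider the system
$$\dot q=v,\qquad \dot v=u,\qquad q,v,u\in\mathbb R^n. \tag{1}$$
Nonlinear plants are reduced to it in Section III. We write $x=(q,v)$ and $\dot x=F(x)+Gu$, so that $L_FW=\langle\nabla_qW,v\rangle$ and $L_GW=\nabla_vW$. The safe states are $\mathcal X:=\mathcal S\times\mathbb R^n$, where $\mathcal S$ is the set of allowed positions. Performance is measured by
$$J(x,u)=\int_0^\infty\big(\ell(q)+\beta^2|v|^2+|u|^2\big)\,dt,\qquad J^*(x)=\inf_{u\in L^2}J(x,u). \tag{2}$$

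**Assumption 1.** The set $\mathcal S$ is open and convex, $0\in\mathcal S$, and $\beta\ge0$. The function $\ell:\mathbb R^n\to[0,\infty]$ is convex and lower semicontinuous. It satisfies $\ell(0)=0$, is finite on $\mathcal S$, and is $+\infty$ outside $\mathrm{cl}(\mathcal S)$. $\square$

This includes hard constraints, where $\ell$ is a finite cost plus the indicator of $\mathrm{cl}(\mathcal S)$. To keep trajectories strictly inside $\mathcal S$ and make them converge, we will also use the following.

**Assumption 2.** One has $\ell(q)>0$ for $q\ne0$, and $\ell=+\infty$ outside $\mathcal S$. There are $c_1,c_2>0$ such that
$$\ell(q)\ge \frac{c_1}{\mathrm{dist}(q,\mathbb R^n\setminus\mathcal S)}-c_2,\qquad q\in\mathcal S. \qquad\square$$

Assumption 2 can be enforced with an arbitrarily small weight. Let $\gamma$ be the Minkowski gauge of $\mathcal S$. For $\epsilon>0$, put
$$\ell_\epsilon(q)=\ell(q)+\epsilon\Big(|q|^2+\frac{\gamma(q)^2}{1-\gamma(q)}\Big) \tag{3}$$
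on $\mathcal S$, and $\ell_\epsilon=+\infty$ elsewhere. Since $\gamma$ is Lipschitz, $1-\gamma(q)$ is at most a constant times $\mathrm{dist}(q,\mathbb R^n\setminus\mathcal S)$. Hence $\ell_\epsilon$ satisfies both assumptions.

**Definition 1** (CLBF, [4]). A positive definite function $W\in C^1(\mathcal X,\mathbb R)$ is a *CLBF on $\mathcal X$* if its sublevel sets are compact subsets of $\mathcal X$, and $L_FW(x)<0$ whenever $x\neq0$ and $L_GW(x)=0$. $\square$

We seek a CLBF comparable with $J^*$. The following classical estimate shows what this requires. Suppose that $\langle\nu,p-q\rangle<\delta$ for all $p\in\mathcal S$, where $|\nu|=1$ and $\langle\nu,v\rangle>0$. At time $T=3\delta/\langle\nu,v\rangle$, the constraint gives $\int_0^T(T-t)\langle\nu,u\rangle dt\le-2\delta$. By the Cauchy-Schwarz inequality,
$$\int_0^\infty\langle\nu,u\rangle^2dt\ge\frac{4\langle\nu,v\rangle^3}{9\delta}. \tag{4}$$
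Thus $J^*$ grows at least cubically in the approach speed. A quadratic function scaled by a factor depending only on position cannot bound it on $\mathcal X$.

### B. Envelope-based Design of CLBF

For a look-ahead time $s>0$, define
$$M_s(y):=\min_{p\in\mathbb R^n}\Big\{\frac32\,\ell(p)+\frac{4}{3s^4}\,|y-p|^2\Big\}, \tag{5}$$
and let $P_s(y)$ be the minimizer. We use the following standard properties of Moreau envelopes and proximal maps [19]. The minimizer is unique and locally Lipschitz in $(s,y)$. The function $M_s(y)$ is convex in $y$ and $C^1$ in $(s,y)$. Its derivatives are obtained by holding $p=P_s(y)$ fixed in (5). In particular,
$$\nabla M_s(y)=\frac{8}{3s^4}\big(y-P_s(y)\big)\in\frac32\,\partial\ell\big(P_s(y)\big). \tag{6}$$

The proposed function is
$$\boxed{\,W(q,v):=\int_0^\infty M_s(q+sv)\,ds+\beta\int_0^\infty sM_s(q)\,ds+\beta|v|^2,\,} \tag{7}$$
and the associated feedback is
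$$\kappa(x):=-\tfrac12L_GW(x)=-\beta v-\frac43\int_0^\infty\frac{q+sv-P_s(q+sv)}{s^3}\,ds. \tag{8}$$
Let $\Gamma:=64/27$ if $\beta=0$, and $\Gamma:=3$ if $\beta>0$.

**Theorem 1.** Under Assumption 1, $W$ is finite, convex and $C^1$ on $\mathcal X$, and the following hold.

(a) On $\mathcal X$, it satisfies the HJB inequality
$$L_FW+\ell(q)+\beta^2|v|^2\le\tfrac14|L_GW|^2. \tag{9}$$

(b) For every $x\in\mathcal X$,
$$J^*(x)\le W(x)\le\Gamma J^*(x). \tag{10}$$

(c) If Assumption 2 also holds, then $W$ is a CLBF on $\mathcal X$. Under $u=\kappa(x)$, the origin is stable, and every solution starting at $x_0\in\mathcal X$ stays in $\mathcal X$, converges to the origin, and has cost at most $W(x_0)\le\Gamma J^*(x_0)$. $\square$

*Proof.* Write (7) as $W=W_0(q,v)+\beta U(q)+\beta|v|^2$. Convexity follows from that of $M_s$. The Appendix proves finiteness and $C^1$ regularity, and justifies the limits and exchanges of integrals below.

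*(HJB inequality)* Fix $x\in\mathcal X$ and set
$$p(s)=P_s(q+sv),\qquad g(s)=\nabla M_s(q+sv),\qquad \mu(s)=M_s(q+sv),$$
$$h(s)=\frac4{3s^4}|q+sv-p(s)|^2=\frac3{16}s^4|g(s)|^2.$$
Then
$$p(s)=q+sv-\tfrac38s^4g(s),\qquad \tfrac32\ell(p(s))=\mu(s)-h(s). \tag{11}$$
Put
$$a:=L_FW_0=\int_0^\infty\langle g,v\rangle\,ds,\qquad b:=L_GW_0=\int_0^\infty sg\,ds,\qquad H:=\int_0^\infty\frac{h}{s}\,ds.$$
We have $\mu'=\langle g,v\rangle-4h/s$, $\mu(0+)=\frac32\ell(q)$ and $\mu(\infty)=0$. Integration gives
$$4H=a+\tfrac32\ell(q). \tag{12}$$

The main step is to compare two look-ahead times. By (6),
$$\tfrac32\ell(p(t))\ge\tfrac32\ell(p(s))+\langle g(s),p(t)-p(s)\rangle.$$
Substituting (11), and using $\frac38s^4|g(s)|^2=2h(s)$, we obtain
$$\tfrac38t^4\langle g(s),g(t)\rangle\ge\mu(s)-\mu(t)+h(s)+h(t)+(t-s)\langle g(s),v\rangle. \tag{13}$$
Multiply (13) by $st^{-3}$ and integrate over $0<s<t<\infty$. By symmetry, the left side becomes
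$$\frac38\iint_{s<t}\langle sg(s),tg(t)\rangle\,ds\,dt=\frac3{16}|b|^2.$$
On the right side, the terms $h(s)$ and $h(t)$ each contribute $H/2$. The last term contributes $a/2$, because $\int_s^\infty s(t-s)t^{-3}dt=1/2$. For the remaining term, write $\mu(s)-\mu(t)=-\int_s^t\mu'(\rho)d\rho$. Its contribution is
$$-\int_0^\infty\mu'(\rho)\Big(\int_0^\rho s\,ds\Big)\Big(\int_\rho^\infty t^{-3}dt\Big)d\rho=\frac14\mu(0+)=\frac38\ell(q).$$
By (12), these contributions sum to $\frac34(a+\ell(q))$. Therefore
$$a+\ell(q)\le\tfrac14|b|^2, \tag{14}$$
which is (9) for $\beta=0$.

For general $\beta$, observe that
$$\nabla U(q)=\int_0^\infty s\nabla M_s(q)\,ds=\nabla_vW_0(q,0).$$
Convexity of $W_0(q,\cdot)$ then gives $\langle\nabla U(q),v\rangle\le\langle b,v\rangle$. Hence
$$L_FW+\ell+\beta^2|v|^2\le\tfrac14|b|^2+\beta\langle b,v\rangle+\beta^2|v|^2=\tfrac14|b+2\beta v|^2.$$
This proves (a).

*(Upper bound in (10))* Take a trajectory of finite cost from $(q_0,v_0)$, and let
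$$A=\int_0^\infty\ell(q)\,dt,\qquad V=\beta^2\int_0^\infty|v|^2dt,\qquad E=\|u\|_2^2,$$
with $V=0$ if $\beta=0$. Taylor's formula gives
$$\frac{q(s)-q_0-sv_0}{s^2}=\int_0^1(1-\theta)u(\theta s)\,d\theta.$$
By Minkowski's inequality, the $L^2$ norm of this function is at most
$$\|u\|_2\int_0^1(1-\theta)\theta^{-1/2}d\theta=\tfrac43\|u\|_2.$$
Choosing $p=q(s)$ in (5) therefore yields
$$W_0(q_0,v_0)\le\tfrac32A+\tfrac{64}{27}E.$$
This settles the case $\beta=0$.

If $\beta>0$, substitute $t=\beta s^2/2$ in $U$ and choose $p=q(t)$. Hardy's inequality $\int_0^\infty|q(t)-q_0|^2t^{-2}dt\le4\|v\|_2^2$ gives
$$\beta U(q_0)\le\int_0^\infty\Big(\frac32\ell(q(t))+\frac{\beta^2}{3t^2}|q(t)-q_0|^2\Big)dt\le\frac32A+\frac43V.$$
Since $v,u\in L^2$, we also have
$$\beta|v_0|^2=-2\beta\int_0^\infty\langle v,u\rangle\,dt\le\tfrac53V+\tfrac35E.$$
As $\frac{64}{27}+\frac35<3$, the three bounds add up to $W\le3(A+V+E)$.

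*(CLBF conditions)* Let Assumption 2 hold. The integral $W_0$ defines a convex function $\mathbb R^{2n}\to[0,\infty]$, which is lower semicontinuous by Fatou's lemma. Since $M_s(y)=0$ only for $y=0$, the zero set of $W_0$ is $\{0\}$. A closed convex function with one nonempty bounded sublevel set has all sublevel sets bounded [20, Cor. 8.7.1]. Thus the sublevel sets of $W_0$ are compact.

They also lie in $\mathcal X$. Indeed, let $q\notin\mathcal S$. Any $p$ with $|q+sv-p|\le s$ lies within $s(1+|v|)$ of $q$. Hence
$$M_s(q+sv)\ge\min\Big\{\frac4{3s^2},\ \frac{c_1}{s(1+|v|)}-c_2\Big\},$$
which is not integrable at $s=0$. Since $W\ge W_0$ and $W(0)=0$, the function $W$ is positive definite and its sublevel sets are compact subsets of $\mathcal X$.

If $L_GW=0$ and $q\ne0$, then (9) gives $L_FW<0$. If $q=0$ and $v\ne0$, convexity gives $\langle L_GW,v\rangle\ge W(0,v)>0$, so $L_GW\neq0$. Thus $W$ is a CLBF.

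*(Closed loop)* By (9), the continuous function
$$R(x):=\big(|\kappa(x)|^2-L_FW(x)-\ell(q)-\beta^2|v|^2\big)^{1/2}$$
is well defined. For every input,
$$\dot W=-\big(\ell(q)+\beta^2|v|^2+|u|^2\big)+|u-\kappa(x)|^2-R(x)^2. \tag{15}$$
Consider any continuous feedback with $|u-\kappa|\le R$, such as $\kappa$ itself. Then $W$ is nonincreasing. The origin is therefore stable, and every solution stays in a compact subset of $\mathcal X$ and exists for all time. Integrating (15) bounds its cost by $W(x_0)$.

The function $\ell(q(t))$ is integrable and uniformly continuous, so Barbalat's lemma gives $q(t)\to0$. Since $u$ is bounded, the same lemma gives $v(t)\to0$. This proves (c).

*(Lower bound in (10))* Under Assumption 1 alone, let $M_s^\epsilon$ and $W_\epsilon$ be built from (3). Part (c) and $\ell\le\ell_\epsilon$ give $J^*\le W_\epsilon$.

For $p\in\mathrm{cl}(\mathcal S)$ and $0<\theta<1$, we have $\theta p\in\mathcal S$ and $\ell(\theta p)\le\ell(p)$. Testing $M_s^\epsilon(y)$ with $\theta P_s(y)$, and letting $\epsilon\downarrow0$ and then $\theta\uparrow1$, shows that $M_s^\epsilon(y)\downarrow M_s(y)$. Dominated convergence gives $W_\epsilon\downarrow W$, so $J^*\le W$. $\blacksquare$

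The last step also provides a controller for hard constraints.

**Lemma 1.** Let Assumption 1 hold, let $K\subset\mathcal X$ be compact, and let $\eta>0$. For all small $\epsilon>0$, the feedback (8) built from $\ell_\epsilon$ safely stabilizes (1) on $\mathcal X$, and its cost (2) from any $x_0\in K$ is at most $\Gamma J^*(x_0)+\eta$. $\square$

*Proof.* The cost is at most $W_\epsilon(x_0)$. By Dini's theorem, $W_\epsilon\to W$ uniformly on $K$. $\blacksquare$

### C. Optimality of the Factor and Higher Relative Degree

When $\beta=0$, formula (7) uses $\ell$ only through the values of its Moreau envelopes along the unforced motion. We now show that this information cannot give a better factor.

Consider the chain $q^{(r)}=u$, and let $y(s)$ be its unforced position from the state $x$. Let $J^*_{\mathcal S}(x)$ be the infimum of $\|u\|_2^2$ over inputs keeping $q$ in $\mathrm{cl}(\mathcal S)$. This corresponds to an indicator cost $\ell$, whose Moreau envelopes are multiples of $\mathrm{dist}(\cdot,\mathcal S)^2$.

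**Theorem 2.** Let either $r=2$ and $C<64/27$, or $r\ge3$ and $C<\infty$. Then there are a dimension $n$, a state $x$ with $q=0$, and open convex sets $\mathcal S_1,\mathcal S_2\ni0$ such that
$$\mathrm{dist}(y(s),\mathcal S_1)=\mathrm{dist}(y(s),\mathcal S_2)\quad\forall s\ge0,\qquad J^*_{\mathcal S_1}(x)>CJ^*_{\mathcal S_2}(x).$$
Consequently, no rule $\widetilde W$ that depends only on $x$ and on the envelope values along $y$ satisfies $J^*\le\widetilde W\le CJ^*$ for all such problems. $\square$

*Proof.* The last assertion follows because $\widetilde W$ takes the same value for both sets.

It suffices to construct two problems with equal distance functions, possibly with different dimensions and initial states. Indeed, translate both initial positions to $0$, form the product system, and constrain either its first or its second factor.

*(Case $r=2$)* Fix an integer $N\ge2$. In the first problem, let
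$$\mathcal S_1=\{p\in\mathbb R^N:p_i<i,\ i=1,\dots,N\},\qquad q=0,\qquad v=(1,\dots,1).$$
Applying (4) to each coordinate gives
$$J^*_{\mathcal S_1}\ge\sum_{i=1}^N\frac4{9i}\ge\frac49\ln N. \tag{16}$$
The distance function is $D(s)=\big(\sum_i(s-i)_+^2\big)^{1/2}$. For $s>1$, define the unit vector $\omega(s)$ by $\omega_i(s)=(s-i)_+/D(s)$. Then $D'(s)=\sum_i\omega_i(s)\in[1,\sqrt N]$, and
$$D(s)+(t-s)D'(s)=\sum_i\omega_i(s)(t-i)\le
\begin{cases}t-1,&0\le t\le1,\\ D(t)\langle\omega(s),\omega(t)\rangle,&t>1.\end{cases} \tag{17}$$

The second problem is planar, with $q=0$ and velocity $\bar v=(N,0)$. For $s>1$, put
$$\nu(s)=\Big(\frac{D'(s)}N,\,-\sqrt{1-\frac{D'(s)^2}{N^2}}\Big),\qquad \Phi_s(p)=\langle\nu(s),p-s\bar v\rangle+D(s).$$
Let $\mathcal S_2$ be the interior of $\{p:\Phi_s(p)\le0\text{ for all }s>1\}$. The value $\Phi_s(t\bar v)$ is the left side of (17). Hence $\mathcal S_2$ contains the open unit disk, and $t\bar v\in\mathrm{cl}(\mathcal S_2)$ for $0\le t\le1$.

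For $s,t>1$, we have
$$|\nu(s)-\nu(t)|\le\frac{|D'(s)-D'(t)|}{\sqrt{N^2-N}}\le|\omega(s)-\omega(t)|.$$
All four vectors have unit length, so $\langle\nu(s),\nu(t)\rangle\ge\langle\omega(s),\omega(t)\rangle$. By (17), the point $t\bar v-D(t)\nu(t)$ lies in $\mathrm{cl}(\mathcal S_2)$. On the other hand, $\Phi_t(t\bar v)=D(t)$. Thus $\mathrm{dist}(t\bar v,\mathcal S_2)=D(t)$ for all $t\ge0$.

It remains to find a cheap trajectory in $\mathrm{cl}(\mathcal S_2)$. Define
$$\psi(t)=\frac{3t^2-t^3}{2\sqrt3}\ \text{ on }[0,1],\qquad \psi(t)=\frac{t^{3/2}}{\sqrt3}\ \text{ on }[1,4N/3],$$
and continue $\psi$ linearly with slope $\sqrt N$. This function is $C^1$, and $\psi(0)=\psi'(0)=0$. Since $D(t)^2\le t^3/3$ and $D'\le\sqrt N$, we have $\psi\ge D$.

By (17), the trajectory $q(t)=\big(Nt,(1-1/N)^{-1/2}\psi(t)\big)$ satisfies $\Phi_s(q(t))\le D(t)-\psi(t)\le0$. Therefore
$$J^*_{\mathcal S_2}\le\frac{\|\psi''\|_2^2}{1-1/N}=\frac{1+\frac3{16}\ln(4N/3)}{1-1/N}. \tag{18}$$
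The ratio of the bounds (16) and (18) tends to $\frac49\cdot\frac{16}3=\frac{64}{27}$ as $N\to\infty$.

*(Case $r\ge3$)* Every quadratic polynomial is now an unforced motion. Let $0<\epsilon\le1/4$ and $\sigma=s-1$, and put
$$f_\pm(s)=\frac{\pm\sigma-\sigma^2/(2\epsilon)}{\sqrt{1+\epsilon^2}}.$$
Consider the two planar problems
$$\mathcal S_1=\{|p_2|<\epsilon p_1\},\qquad y^1(s)=\big(\sigma^2/(2\epsilon^2),\,\sigma\big),$$
$$\mathcal S_2=\{p_1<0,\ p_2<0\},\qquad y^2(s)=\big(f_+(s),f_-(s)\big).$$
Both motions start inside their sets. Both distance functions equal $\max\{f_+,f_-,0\}$. For the wedge, this holds because the first coordinate of $y^1$ is nonnegative. For the quadrant, it holds because $f_++f_-\le0$. The common distance is at most $\epsilon/2$ and vanishes for $s\le1/2$.

In the quadrant, apply $u=-2^{r-1}r!\,\epsilon\,(1,1)$ on $[0,1/2]$ and $u=0$ afterward. This never raises either coordinate above its unforced value, and it lowers both by at least $\epsilon/2$ for $s\ge1/2$. Hence $J^*_{\mathcal S_2}\le(2^{r-1}r!\,\epsilon)^2$.

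In the wedge, let $q=y^1+w$ be any admissible trajectory. The constraints at $s=1\pm\epsilon$ give
$$\epsilon\pm w_2(1\pm\epsilon)\le\epsilon/2+\epsilon w_1(1\pm\epsilon).$$
Adding them yields $\max_{[0,2]}|w|+\max_{[0,2]}|\dot w|\ge1/2$. By Taylor's formula and $2^j/j!\le2$, each maximum is at most $2\int_0^2|u|dt$. Thus $\int_0^2|u|dt\ge1/8$, and $J^*_{\mathcal S_1}\ge1/128$. Letting $\epsilon\to0$ completes the proof. $\blacksquare$

Theorem 2 concerns the estimate (10). It does not assert that the closed-loop cost of (8) attains the factor $64/27$, or that the factor $3$ is optimal.

## III. Application: Near-optimal Safe Feedback Linearization

### A. CLBF-based Add-on Controller

Consider the multi-input system studied in [3],
$$\dot q=v,\qquad \dot v=\mathbf F(x)+\mathbf G(x)\mathbf u, \tag{19}$$
where $\mathbf F$ and $\mathbf G$ are continuous and $\mathbf G$ is invertible on $\mathcal X$. Its acceleration $u=\mathbf F+\mathbf G\mathbf u$ serves as the input of (1).

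Let $\phi$ be any continuous baseline controller, and put $u_\phi=\mathbf F+\mathbf G\phi$. By (15), every acceleration in the closed ball with center $\kappa(x)$ and radius $R(x)$ preserves the cost bound. Balls of admissible inputs also appear in satisficing control [21]. Projecting $u_\phi$ onto this ball gives
$$\mathbf u=\phi+\mathbf u_{\rm safe},\qquad \mathbf u_{\rm safe}=\Big(1-\frac{R}{|\kappa-u_\phi|}\Big)_+\mathbf G^{-1}(\kappa-u_\phi), \tag{20}$$
with $\mathbf u_{\rm safe}=0$ when $u_\phi=\kappa$. This feedback is continuous, so the closed-loop part of the proof of Theorem 1 gives the following.

**Corollary 1.** Under Assumptions 1 and 2, the origin of (19), (20) is stable, and every solution starting in $\mathcal X$ satisfies:

- (Safety) $q(t)\in\mathcal S$ for all $t\ge0$;
- (Convergence) $x(t)\to0$;
- (Near-optimality) its cost (2) is at most $\Gamma J^*(x(0))$. $\square$

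**Remark 1.** The physical input may be penalized in place of the acceleration. Suppose that, on $\mathcal X$,
$$|\mathbf F|^2\le c\,(\ell+\beta^2|v|^2),\qquad \|\mathbf G\|^2\le c,\qquad\|\mathbf G^{-1}\|^2\le c.$$
The running cost with $|u|^2$ is then at most $1+2c$ times the one with $|\mathbf u|^2$. The reverse comparison holds with $1+2c^2$. Thus (20) is within a factor $(1+2c)(1+2c^2)\Gamma$ of optimal for the latter cost, whatever the shape of $\mathcal S$. $\square$

### B. Implementation with Finitely Many Proximal Steps

The integral in (8) can be replaced by a sum over geometrically spaced times. Given $\Lambda>0$ and an integer $N\geq1$, put $\Delta=2\Lambda/N$ and $s_j=\exp(-\Lambda+(j-\frac12)\Delta)$. Define
$$\hat\kappa(x)=-\beta v-\frac{4\Delta}3\sum_{j=1}^N\frac{q+s_jv-P_{s_j}(q+s_jv)}{s_j^2}. \tag{21}$$

**Theorem 3.** Let Assumptions 1 and 2 hold. Suppose that $\ell$ has a locally Lipschitz gradient on $\mathcal S$ and that $\ell(q)\ge\alpha|q|^2$ for some $\alpha>0$. For each $k>0$ there is $C\geq1$, depending on $\ell$, $\beta$ and $k$, with the following property. If
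$$\eta:=\Lambda^{3/2}/N+Ce^{-\Lambda}\le1/4,$$
then $u=\hat\kappa(x)$ safely stabilizes (1) on $\{W<k\}$, with cost at most $(1+2\eta^2)\Gamma J^*(x(0))$. $\square$

Thus an extra factor $1+\epsilon$ is achieved with $O\big(\epsilon^{-1/2}\log^{3/2}(C/\epsilon)\big)$ independent proximal steps per evaluation. The problem data enter this count only through the logarithm.

*Proof.* We keep the notation of the proof of Theorem 1, and put $\mathcal L=\ell+\beta^2|v|^2+|\kappa|^2$. With $s=e^\tau$, let $f(\tau)=s^2g(s)$. Then $\kappa=-\beta v-\frac12\int_{\mathbb R}f\,d\tau$, and (21) is the midpoint rule on $[-\Lambda,\Lambda]$.

*(Discretization error)* The functions $g$ and $p$ are locally Lipschitz, and almost everywhere
$$\frac{dg}{d\tau}=s^{-2}(f'-2f),\qquad \frac{dp}{d\tau}=sv-\frac38s^2(f'+2f).$$
Monotonicity of $\partial\ell$ gives $\langle dg/d\tau,dp/d\tau\rangle\ge0$, that is,
$$\tfrac38\big(|f'|^2-4|f|^2\big)\le s\langle dg/d\tau,v\rangle.$$
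Since $sg(s)\to0$ at both ends, integration by parts shows that the right side has improper integral $-a$ over $\tau\in\mathbb R$. Also $\|f\|_2^2=\frac{16}3H$. Using (12), (14) and $\frac12b=-\kappa-\beta v$, we find
$$\|f'\|_2^2\le\tfrac83(a+3\ell)\le\tfrac83\big(\tfrac14|b|^2+2\ell\big)\le\tfrac{16}3\mathcal L.$$
The midpoint error is the integral of $f'$ against a sawtooth function with squared $L^2$ norm $N\Delta^3/12$. Its contribution to $|\hat\kappa-\kappa|$ is therefore at most
$$\tfrac13(N\Delta^3\mathcal L)^{1/2}\le\Lambda^{3/2}N^{-1}\sqrt{\mathcal L}.$$

*(Truncation error)* We work on the compact set $\{W\le k\}$, and let $C$ change from line to line. The bounds (22) and (23) of the Appendix, with $\nabla\ell(0)=0$, give $|g(s)|\le C|x|\min\{1,s^{-3}\}$. Hence the omitted tails contribute at most $Ce^{-\Lambda}|x|$.

We claim that $|x|^2\le C\mathcal L$. The function $W_0$ is monotone in $\ell$, and for the cost $\alpha|q|^2$ it is a positive definite quadratic form. Thus $W\ge c|x|^2$ for some $c>0$. Moreover, $M_s(q)\le C|q|^2\min\{1,s^{-4}\}$, so $W(q,0)\le C|q|^2$. By convexity,
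$$c|v|^2\le W(q,v)\le C|q|^2+2|\kappa||v|.$$
Together with $\alpha|q|^2\le\ell$, this proves the claim.

*(Closed loop)* We have shown that $|\hat\kappa-\kappa|\le\eta\sqrt{\mathcal L}$. Let $\hat{\mathcal L}=\ell+\beta^2|v|^2+|\hat\kappa|^2$. The triangle inequality gives $(1-\eta)^2\mathcal L\le\hat{\mathcal L}$, so (15) yields
$$\dot W\le-\Big(1-\frac{\eta^2}{(1-\eta)^2}\Big)\hat{\mathcal L}\le-\frac{\hat{\mathcal L}}{1+2\eta^2}.$$
The conclusion follows as in Theorem 1(c). $\blacksquare$

### C. Example: Safe Task-space Control of a Robot Manipulator

Let $q$ be the end-effector position of a nonredundant manipulator, measured from its target. Suppose that it must stay in
$$\mathcal S=\{q:\langle\mathbf c_i,q\rangle<1,\ i=1,\dots,m\}.$$
The number $m$ is arbitrary, and the vectors $\mathbf c_i$ need not be independent. Assume that the inverse kinematics has a smooth branch over $\mathcal S$. The task-space dynamics
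$$\mathbf M(q)\ddot q+\mathbf h(q,\dot q)=\mathcal F$$
then has the form (19). For $Q\succ0$ and $\epsilon>0$, take
$$\ell(q)=q^\top Qq+\epsilon\sum_{i=1}^m\frac{\langle\mathbf c_i,q\rangle^2}{1-\langle\mathbf c_i,q\rangle}$$
on $\mathcal S$, and $\ell=+\infty$ elsewhere. All hypotheses of Theorems 1 and 3 hold. The force $\mathcal F=\mathbf M\kappa+\mathbf h$ therefore regulates the robot safely from every position in $\mathcal S$ and every initial velocity, at no more than three times the optimal cost (2).

For hard constraints, the ingredients of (7) become elementary. If $\ell$ is $\alpha|q|^2$ plus the indicator of $\mathrm{cl}(\mathcal S)$, then $P_s(y)$ is the Euclidean projection of $y/(1+\frac98\alpha s^4)$ onto $\mathrm{cl}(\mathcal S)$. If, in addition, $\alpha=\beta=0$ and $\mathcal S$ is a box, then
$$W=\sum_i\frac{4|v_i|^3}{9\delta_i},\qquad \kappa_i=-\frac{2v_i|v_i|}{3\delta_i},$$
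where $\delta_i$ is the distance to the wall toward which $q_i$ moves. By (4) and (10), $W=J^*$ in this case.

## IV. Conclusion

For fully actuated second-order systems with convex position constraints and the cost (2), one integral formula gives an HJB supersolution within a universal factor of the optimal cost. Under Assumption 2, it is a CLBF on the whole safe set and yields a near-optimal add-on controller. Without a speed penalty, its factor $64/27$ is optimal among formulas based on envelope values along the unforced motion. At relative degree $3$ or more, any design with a universal factor must use further information about the constraints. Whether comparable cost guarantees hold under input bounds remains open here.

## Appendix

We justify the analytic steps in the proof of Theorem 1. Choosing $p=0$ in (5) gives, for all $y$,
$$0\le M_s(y)\le\frac{4|y|^2}{3s^4},\qquad |y-P_s(y)|\le|y|,\qquad |\nabla M_s(y)|\le\frac{8|y|}{3s^4}. \tag{22}$$

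Next let $y\in\mathcal S$ and $\xi\in\frac32\partial\ell(y)$. By (6) and monotonicity, $\langle\xi-\nabla M_s(y),\,y-P_s(y)\rangle\ge0$. The vector $y-P_s(y)$ is a positive multiple of $\nabla M_s(y)$. Together with the choice $p=y$ in (5), this gives
$$|\nabla M_s(y)|\le|\xi|,\qquad M_s(y)\le\tfrac32\ell(y). \tag{23}$$

Let $x$ range over a compact subset of $\mathcal X$. For all sufficiently small $s$, the points $q$ and $q+sv$ lie in a fixed compact subset of $\mathcal S$, where $\ell$ and its subgradients are bounded. Use (23) for these $s$ and (22) for the rest. The integrands in (7) and their gradients in $x$ are then bounded by a constant times $\min\{1,s^{-2}\}$. Hence $W$ is finite and $C^1$, and it may be differentiated under the integral sign.

The same estimates give
$$|g(s)|\le C\min\{1,s^{-3}\},\qquad h(s)\le C\min\{s^4,s^{-2}\}.$$
Thus $g$, $sg$, $h/s$ and $\mu'$ are absolutely integrable. This justifies each use of Fubini's theorem in integrating (13), and also shows that $sg(s)\to0$ at both ends.

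Finally, $p(s)\to q$ and $h(s)\to0$ as $s\downarrow0$. Continuity of $\ell$ on $\mathcal S$ gives $\mu(0+)=\frac32\ell(q)$, and (22) gives $\mu(\infty)=0$.
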